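# A Short Regret Proof for the Horde of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The gang of bandits (GOB) model couples the linear bandit problems of $n$ users through a graph. Vaswani, Schmidt and Lakshmanan bounded the regret of Thompson sampling in this model by $\tilde O(dn\sqrt{T/\lambda})$ times a factor that depends on the graph. Existing proofs of such bounds rely on an auxiliary item or parameter, and on the probability that a sample is both optimistic and well concentrated. We give a proof that needs neither. An elementary inequality for one Gaussian variable shows that expected regret is at most a constant times the expected overestimate of the recommended item's rating. These overestimates can then be summed directly. We recover the full bound with explicit constants and without two of its three technical assumptions. Every lemma is proved from textbook facts.

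## 1 Introduction

Suppose that a recommender system knows its users' friendships but has not yet seen any ratings. It must learn what the users like while making recommendations to them. The GOB model [5] speeds this up by encouraging friends to have similar preference vectors. Vaswani et al. [15] interpreted the model as a Gaussian Markov random field (GMRF), which makes Thompson sampling (TS) practical on large graphs. Their main guarantee, Theorem 2 of [15], is a high-probability regret bound for TS.

However, its proof is long and imports its central step from Agrawal and Goyal [3]. The obstacle is that the regret depends on our uncertainty about the *optimal* item, while we only get feedback on the *recommended* one.

In this paper, we connect these two items directly. The recommended item is no better than the optimal one, yet its sampled rating is at least as high. It is therefore overestimated at least as much, on every draw. The error on the optimal item is a single Gaussian variable whose downward fluctuations are controlled by its upward ones. Hence the overestimate of the recommended item pays for all of the regret.

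We describe the model in Section 3 and state the bound in Section 4. The complete proof is in Appendix A. The statement in [15] leaves implicit three conventions that its proof uses. We make them explicit and show that the statement is false without them (Appendix B). We do not revisit the separate epoch-greedy bound of [15].

## 2 Related Work

**Thompson Sampling:** Agrawal and Goyal [3] divide the items into saturated and unsaturated ones, bound the probability of choosing an unsaturated item, and route the regret through the least uncertain such item. Kveton et al. [11] generalize this argument. Abeille and Lazaric [2] instead use convexity and a second sample conditioned on being optimistic, and Janz et al. [8] extend their approach.

The most concise version we know is due to Lee and Oh [12], who replace the conditioning by Markov's inequality. They still require the sample to be optimistic and inside an ellipsoid at the same time. The ellipsoid arguments [2, 8, 12], as stated, give $(dn)^{3/2}\sqrt T$ here rather than $dn\sqrt{T\log K}$ for $K$ items. Hamidi and Bayati [6] bound expected regret through "optimism in expectation", measured from the largest lower confidence bound. Kitamura et al. [10] obtain a short analysis by changing the algorithm to use absolute perturbations.

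From [3] we keep the use of one Gaussian tail probability for the optimal item, and as in [12] we exploit it through Markov's inequality. Our contribution is to apply it to the recommended item's own error (Lemma 1). The per-round argument then needs no auxiliary item, parameter or baseline, and no concentration event for the sample.

**Confidence Sets:** Our other two lemmas are known, and we include their short proofs. Lemma 2 is the method of mixtures [1] in the prior-posterior ratio form of [14, 16]; see [9] for sub-Gaussian linear regression. Lemma 3 is the usual determinant argument [1, 4], with the graph entering as in [15].

## 3 Gang of Bandits as a GMRF

We write $\|x\|_A^2=x^TAx$ and use $\otimes$ for the Kronecker product.

### 3.1 Framework

User $i$ has an unknown preference vector $\mathbf w_i^*\in\mathbb R^d$, and $\mathbf w^*\in\mathbb R^{dn}$ stacks these vectors. Round $t$ presents a user $i_t$ and a set $\mathcal C_t$ of $K$ items, both of which may depend on the past. For an item $j$ with features $\mathbf x_j$, let $\phi_{t,j}\in\mathbb R^{dn}$ have $\mathbf x_j$ in block $i_t$ and zeros elsewhere. The system recommends $j_t\in\mathcal C_t$ and observes a rating $r_t$. We abbreviate $\phi_t=\phi_{t,j_t}$. Let $\mathcal F_t$ contain everything before round $t$, together with $i_t$ and $\mathcal C_t$.

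**Assumption 1.** We have $\|\mathbf x_j\|_2\le1$ and $\|\mathbf w_i^*\|_2\le 1$, and the expected ratings $\langle \mathbf w^*,\phi_{t,j}\rangle$ lie in $[0,1]$.

**Assumption 2.** We have $r_t=\langle \mathbf w^*,\phi_t\rangle+\eta_t$. Conditionally on $\mathcal F_t$ and on the system's random choices in round $t$, the noise satisfies $\mathbb E\,e^{\gamma\eta_t}\le e^{\gamma^2\sigma^2/2}$ for all real $\gamma$, where $\sigma>0$.

Let $j_t^*$ be the first item of $\mathcal C_t$ with the largest expected rating. The regret is

$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\langle \mathbf w^*,\phi_{t,j_t^*}-\phi_t\rangle\in[0,1].$$

### 3.2 The Posterior

Let $L=L_G+I_n$, where $L_G$ is the normalized Laplacian of the user graph. The eigenvalues of $L$ lie in $[1,3]$ and $\operatorname{Tr}(L)\le 2n$, so $n/2\le\operatorname{Tr}(L^{-1})\le n$.

For $\lambda>0$, the GMRF prior $p_0$ is the centred Gaussian density with precision $\Sigma_0=\lambda L\otimes I_d$. A Gaussian likelihood of variance $\sigma^2$ gives the posterior density $p_t=\mathcal N(\hat{\mathbf w}_t,\Sigma_t^{-1})$, where

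$$\Sigma_t=\Sigma_0+\frac1{\sigma^2}\sum_{\tau\le t}\phi_\tau\phi_\tau^T,\qquad \hat{\mathbf w}_t=\frac1{\sigma^2}\Sigma_t^{-1}\sum_{\tau\le t}r_\tau\phi_\tau .$$

This model only defines the algorithm. In the analysis $\mathbf w^*$ is fixed and the noise need not be Gaussian.

## 4 Thompson Sampling

**Algorithm:** Fix $\delta\in(0,1)$. In round $t$, TS draws

$$\tilde{\mathbf w}_t\sim\mathcal N(\hat{\mathbf w}_{t-1},\rho_t^2\Sigma_{t-1}^{-1}),\qquad \rho_t=\sqrt{9dn\log(t/\delta)},$$

and recommends an item $j_t$ that maximizes $\langle\tilde{\mathbf w}_t,\phi_{t,j}\rangle$.

**Regret:** The bound involves the same two quantities as in [15],

$$\Lambda_t=\log\left(\frac{3\operatorname{Tr}(L^{-1})}{n}+\frac{\operatorname{Tr}(L^{-1})\,t}{\lambda dn^2\sigma^2}\right),\qquad C=\frac1{\lambda\log\left(1+\frac1{\lambda\sigma^2}\right)} .$$

We follow three conventions from the supplementary proof in [15].

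1. The sample is inflated by $\rho_t$, as above. The lemmas imported there from [3] require this, although the main text of [15] displays the sampling distribution without it.
2. That proof uses $\|\mathbf w^*\|_2\le1$ for the stacked vector. Together with the assumption $\lambda<dn$, this gives $\|\mathbf w^*\|_{\Sigma_0}^2\le3dn$, which is all we assume. For $\lambda\le d$ it already follows from Assumption 1.
3. The $\tilde O$ notation treats $\sigma$ as a constant and hides logarithmic factors. These include $\log K$ and the logarithm in $C$, so $\sqrt C$ is written as $1/\sqrt\lambda$. The two agree up to a constant or smaller factor, $\sqrt C\le 1/\sqrt{\lambda\log 2}$, whenever $\lambda\sigma^2\le1$.

**Theorem 1.** *Suppose that $\|\mathbf w^*\|^2_{\Sigma_0}\le3dn$, and let $t_0=2+(\lambda dn\sigma^2)^{-1/2}$. For every $T$, with probability at least $1-\delta$,*

$$R(T)\le t_0+128\,\rho_T\sqrt{C\,dn\,\Lambda_T\big[T\log(3K)+\log(3/\delta)\big]}+46\sqrt{T\log(3/\delta)} .\tag{1}$$

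*In particular, for $\lambda<dn$,*

$$R(T)=\tilde O\left(\frac{dn\sqrt T}{\sqrt\lambda}\sqrt{\log\left(\frac{3\operatorname{Tr}(L^{-1})}{n}+\frac{\operatorname{Tr}(L^{-1})\,T}{\lambda dn^2\sigma^2}\right)}\right).\tag{2}$$

*Proof sketch (complete proof in Appendix A).* Let $Y$ be the sampled rating of the recommended item minus its expected rating. When the posterior mean is within $\rho_t$ of $\mathbf w^*$ in the $\Sigma_{t-1}$-norm, the selection rule gives

$$Y\ge\Delta_t+v(Z-1),$$

where $Z$ is standard normal and $v\ge0$ is fixed before the draw. The event $Z\ge2$ shows that $v$ is at most a constant times the mean of the positive part of $Y$. The same inequality then gives such a bound for the mean of $\Delta_t$. We clip $Y$ to $[0,1]$, apply Azuma-Hoeffding, and sum over rounds by Cauchy-Schwarz. $\square$

Equation (2) is Theorem 2 of [15]. Its technical assumptions (a) and (c), an upper bound on $K$ and a lower bound on $\lambda$, are not needed. The graph enters through $\operatorname{Tr}(L^{-1})$ exactly as before. In the leading term of the explicit bound, the factor $\log(KT)$ from the proof in [15] becomes $\log(3K)+\log(3/\delta)/T$.

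## 5 Discussion

We reduced the regret of TS to the amount by which it overestimates its own recommendations. The reduction involves two items and one Gaussian variable, and it does not depend on the dimension, the graph or the number of items. Those enter only through the confidence set and the final summation.

The experiments in [15] shrink the posterior rather than inflate it. Worst-case guarantees fail without inflation ([7] and Appendix B), so it would be useful to find conditions on the graph and items that explain this empirical success.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[2] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 11(2):5165–5197, 2017.

[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013. arXiv:1209.3352.

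[4] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[5] N. Cesa-Bianchi, C. Gentile and G. Zappella. A gang of bandits. NIPS, 2013.

[6] N. Hamidi and M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

[7] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[8] D. Janz, A. Litvak and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. arXiv:2311.08376.

[9] J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

[10] T. Kitamura, S. Liu and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.

[11] B. Kveton, C. Szepesvári, M. Ghavamzadeh and C. Boutilier. Perturbed-history exploration in stochastic linear bandits. arXiv:1903.09132.

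[12] H. Lee and M. Oh. Improved regret of linear ensemble sampling. arXiv:2411.03932.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. arXiv:2006.07368.

[15] S. Vaswani, M. Schmidt and L. V. S. Lakshmanan. Horde of bandits using Gaussian Markov random fields. AISTATS, 2017. arXiv:1703.02626.

[16] I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. arXiv:2006.04347.

# Supplementary Material

## A Regret Bound for Thompson Sampling

We use two textbook martingale inequalities [13]. Each conclusion holds with probability at least $1-\varepsilon$.

- **Ville:** A nonnegative supermartingale that starts at $1$ stays below $1/\varepsilon$ at all times.
- **Azuma-Hoeffding:** If adapted variables $D_t\in[a,b]$ have nonpositive mean given the past, then $\sum_{t\le T}D_t\le(b-a)\sqrt{T\log(1/\varepsilon)/2}$.

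*Proof of Theorem 1.* Let $s_t(j)=\|\phi_{t,j}\|_{\Sigma_{t-1}^{-1}}$, and write

$$\langle\tilde{\mathbf w}_t-\hat{\mathbf w}_{t-1},\phi_{t,j}\rangle=\rho_ts_t(j)Z_t(j).$$

Given $\mathcal F_t$, each $Z_t(j)$ is standard normal. (If $\phi_{t,j}=0$, take $Z_t(j)$ to be the standardized first coordinate of $\tilde{\mathbf w}_t$.)

Call round $t$ *accurate* if $\|\hat{\mathbf w}_{t-1}-\mathbf w^*\|_{\Sigma_{t-1}}\le\rho_t$. This is determined by $\mathcal F_t$. In an accurate round, Cauchy-Schwarz shows that the errors $e_t(j)=\langle\tilde{\mathbf w}_t-\mathbf w^*,\phi_{t,j}\rangle$ satisfy

$$\rho_ts_t(j)\big(Z_t(j)-1\big)\le e_t(j)\le\rho_ts_t(j)\big(Z_t(j)+1\big).\tag{3}$$

Let $u_t$ be $e_t(j_t)$ clipped to $[0,1]$, and let $\sum'$ denote a sum over the accurate rounds $t\le T$.

**From regret to overestimates:** The selection rule says that $\langle\tilde{\mathbf w}_t,\phi_t\rangle\ge\langle\tilde{\mathbf w}_t,\phi_{t,j_t^*}\rangle$. In an accurate round, this and (3) give

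$$e_t(j_t)\ge\Delta_t+e_t(j_t^*)\ge\Delta_t+\rho_ts_t(j_t^*)\big(Z_t(j_t^*)-1\big).$$

Both $j_t^*$ and $s_t(j_t^*)$ are determined by $\mathcal F_t$, so Lemma 1 below yields $\mathbb E[\Delta_t-64u_t\mid\mathcal F_t]\le0$. Apply Azuma-Hoeffding to $\Delta_t-64u_t\in[-64,1]$, replaced by zero in the other rounds. With probability at least $1-\delta/3$,

$${\sum}'\Delta_t\le64\,{\sum}'u_t+46\sqrt{T\log(3/\delta)} .\tag{4}$$

**Summing the overestimates:** A standard normal $Z$ has $\mathbb E\,e^{(Z+1)^2/4}=\sqrt{2e}<3$. Bounding the recommended item's term by the sum over all $K$ items gives $\mathbb E[e^{(Z_t(j_t)+1)^2/4}\mid\mathcal F_t]\le3K$. The product over $T$ rounds thus has mean at most $(3K)^T$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum_{t\le T}\big(Z_t(j_t)+1\big)^2\le4\big[T\log(3K)+\log(3/\delta)\big].$$

On this event, (3), Cauchy-Schwarz and Lemma 3 give

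$${\sum}'u_t\le\rho_T\sum_{t\le T}s_t(j_t)\,\big|Z_t(j_t)+1\big|\le2\rho_T\sqrt{C\,dn\,\Lambda_T\big[T\log(3K)+\log(3/\delta)\big]} .\tag{5}$$

**The remaining rounds:** If $t>t_0$, then $t\ge3$ and $\Lambda_{t-1}\le\log(3+t^3)\le4\log t$. By Lemmas 2 and 3, with probability at least $1-\delta/3$, all such $t$ satisfy

$$\|\hat{\mathbf w}_{t-1}-\mathbf w^*\|^2_{\Sigma_{t-1}}\le3dn+4dn\log t+2\log(3/\delta)\le\rho_t^2 .$$

Then at most $t_0$ rounds are inaccurate, and $R(T)\le t_0+\sum'\Delta_t$. Combining this with (4) and (5) proves (1).

The middle term of (1) has the order stated in (2). The other two terms are absorbed because $\Lambda_T\ge\log(3/2)$ and, for $\lambda<dn$, we have $dn/\sqrt\lambda\ge1$ and $t_0\le(2+1/\sigma)\,dn/\sqrt\lambda$. $\square$

It remains to establish the three lemmas. The first replaces the saturated-item analysis, and it assumes no independence between its variables.

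**Lemma 1.** *Let $Z$ be standard normal and $v\ge0$ a constant. Let $\Delta\in[0,1]$ and $Y$ be random variables with $Y\ge\Delta+v(Z-1)$. If $u$ is $Y$ clipped to $[0,1]$, then $\mathbb E\Delta\le64\,\mathbb Eu$.*

*Proof.* When $Z\ge2$ we have $u\ge\min(1,v)$. Since $\Pr(Z\ge2)>1/44$, it follows that $\min(1,v)\le44\,\mathbb Eu$. If $v\ge1$ we are done, as $\Delta\le1$. Otherwise, note that $\Delta\le u+v|Z-1|$, because either $u=1$ or $u\ge Y$. As $\mathbb E(Z-1)^2=2$,

$$\mathbb E\Delta\le\mathbb Eu+\sqrt2\,v\le(1+44\sqrt2)\,\mathbb Eu\le64\,\mathbb Eu.\qquad\square$$

The next lemma says that the posterior density at $\mathbf w^*$ is unlikely ever to fall far below the prior density.

**Lemma 2.** *With probability at least $1-\delta/3$, for all $t\ge0$,*

$$\|\hat{\mathbf w}_t-\mathbf w^*\|_{\Sigma_t}^2\le\|\mathbf w^*\|_{\Sigma_0}^2+\log\frac{\det\Sigma_t}{\det\Sigma_0}+2\log\frac3\delta .$$

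*Proof.* For fixed $\mathbf w$, put $a_\tau=\langle\mathbf w-\mathbf w^*,\phi_\tau\rangle$. The Gaussian likelihood ratio of $\mathbf w$ to $\mathbf w^*$ is

$$\ell_t(\mathbf w)=\prod_{\tau\le t}\exp\left(\frac{a_\tau\eta_\tau}{\sigma^2}-\frac{a_\tau^2}{2\sigma^2}\right).$$

By Assumption 2 this is a nonnegative supermartingale starting at $1$. By Tonelli's theorem, so is $M_t=\int\ell_t(\mathbf w)p_0(\mathbf w)\,d\mathbf w$. Bayes' rule reads $p_t=\ell_tp_0/M_t$, and $\ell_t(\mathbf w^*)=1$. Therefore

$$2\log M_t=2\log\frac{p_0(\mathbf w^*)}{p_t(\mathbf w^*)}=\|\hat{\mathbf w}_t-\mathbf w^*\|_{\Sigma_t}^2-\|\mathbf w^*\|_{\Sigma_0}^2-\log\frac{\det\Sigma_t}{\det\Sigma_0},$$

and Ville's inequality gives the claim. $\square$

**Lemma 3.** *For all $t\ge0$,*

$$\frac1C\sum_{\tau\le t}s_\tau(j_\tau)^2\le\log\frac{\det\Sigma_t}{\det\Sigma_0}\le dn\,\Lambda_t .$$

*Proof.* Put $y_\tau=s_\tau(j_\tau)^2$. It lies in $[0,1/\lambda]$ because $\Sigma_{\tau-1}\succeq\lambda I$. On this interval $y/C\le\log(1+y/\sigma^2)$, since the right side is concave and equality holds at both ends. The rank-one update gives $1+y_\tau/\sigma^2=\det\Sigma_\tau/\det\Sigma_{\tau-1}$, so the first inequality follows by telescoping. For the second, apply the AM-GM inequality to the eigenvalues of $\Sigma_t$ and of $\Sigma_0^{-1}$:

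$$\left(\frac{\det\Sigma_t}{\det\Sigma_0}\right)^{1/(dn)}\le\frac{\operatorname{Tr}(\Sigma_t)}{dn}\cdot\frac{\operatorname{Tr}(\Sigma_0^{-1})}{dn}\le\left(3\lambda+\frac t{dn\sigma^2}\right)\frac{\operatorname{Tr}(L^{-1})}{\lambda n}=e^{\Lambda_t}.\qquad\square$$

## B Necessity of the Conventions

This appendix is not used in the proof. It shows that none of the three conventions in Section 4 can simply be dropped.

Take a star with $m=n-1$ leaves, $d=K=2$, $\sigma=1$, $\lambda=n$ and zero noise. Give every user the preference vector $a(4/5,3/5)$ with $0<a\le1$, so that $\|\mathbf w^*\|_2=a\sqrt n$. Fix $\delta$ and let $n\to\infty$. For the horizons below, all three technical assumptions of [15] hold.

**Inflation and normalization:** First offer each leaf two copies of the item $(0,1)$, for $n$ rounds per leaf. The first coordinates of the posterior mean are then zero. Its second coordinates, $c$ at the centre and $y$ at each leaf, satisfy

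$$2c=\sqrt m\,y,\qquad 3y-c/\sqrt m=3a/5,$$

so $c=3a\sqrt m/25$.

From then until $T=n^4$, offer the centre the items $\mathbf x=(4/5,-3/5)$ and $\mathbf 0$. The expected rating of $\mathbf x$ is $7a/25$, but its sampled rating has mean $-9a\sqrt m/125$ and variance at most $\rho_T^2/n$. Choosing $\mathbf 0$ leaves the posterior unchanged. Hence the probability of ever choosing $\mathbf x$ is at most $T\exp(-\Omega(a^2n^2/\rho_T^2))$. This tends to zero in both of the following cases.

- Convention 1 is dropped: $a=n^{-1/2}$ and $\rho_t=1$. The same holds for the value $\sqrt{9d\log(t/\delta)}$ printed in the proof sketch of [15].
- Convention 2 is dropped: $a=1$ and $\rho_t$ is as in Section 4.

In both cases $R(T)=\Omega(n^{7/2})$ with probability tending to one. The right side of (2) is $\tilde O(n^3)$, even with $\sqrt C$ in place of $1/\sqrt\lambda$.

**The factor $C$:** Take $a=n^{-1/2}$, $\rho_t$ as in Section 4, and $T=n^3$. Offer each user the items $j=(0,1)$ and $\mathbf 0$ for $n^2$ rounds. Without noise, $\hat{\mathbf w}_t-\mathbf w^*=-\Sigma_t^{-1}\Sigma_0\mathbf w^*$ has $\Sigma_t$-norm at most $\sqrt{3n}$, so every round $t\ge3$ is accurate. Also $\Sigma_t\preceq4n^2I$, so $\rho_ts_t(j)\ge a$ in these rounds.

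By (3), the sampled rating of $j$ is at most $\rho_ts_t(j)(Z_t(j)+2)$. TS therefore loses $3a/5$ whenever $Z_t(j)<-2$. These events are independent and have constant probability, so $R(T)=\Omega(n^{5/2})$ with probability tending to one. This matches (1) up to logarithms, whereas $dn\sqrt{T/\lambda}=2n^2$. For large $\lambda\sigma^2$, the factor $1/\sqrt\lambda$ in (2) must thus be read as $\sqrt C$.
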